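\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MC}{\mathcal{M}_{\mathbb{C}}}
\newcommand{\MP}{\overline{\mathcal{M}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\SO}{\mathbf{SO}}
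\newcommand{\tT}{\mathrm{T}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tD}{\mathrm{D}}

\title{Symmetry from Sensor Redundancy:\\ A Sharp Threshold for Generic Polynomial Velocity Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant observer design is most effective when the observer is synchronous, meaning that its error stays constant until a correction is applied.
For a fixed kinematic model this is an exceptional property.
This paper shows that redundant velocity sensors make it typical, and determines how many are needed.
Consider $p$ polynomial velocity outputs of degree at most $d$, where $d\geq2$, on a real algebraic manifold of dimension $n\geq 2$ whose complex projective closure is smooth, irreducible and transverse to infinity.
Every closed connected manifold has such a model, whether or not it is a homogeneous space.
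If $p\geq 2n$, then for almost every choice of outputs the kinematics embed in a bilinear system and have a global synchronous observer on a general linear group.
If $p<2n$, then for almost every choice there is no smooth finite-dimensional synchronous observer driven by these outputs, even locally, and even if it is not built from a group.
When the manifold lies in the unit sphere, $n(n+2)$ generic outputs allow the group to be a rotation group.
With $2n+1$ generic outputs, a linear filter converges globally and exponentially along bounded motions that satisfy an explicit excitation condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

The success of geometric observers for attitude and pose \cite{MHP08,BMR08} rests on an exact cancellation.
When the system and the observer receive the same velocity signal, a suitable error between them does not move.
Lageman \textit{et al.} \cite{LTM10} formalised this property as synchrony.
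It separates the design of the correction from the motion of the system, and it is closely tied to the exactly linear error dynamics that Barrau and Bonnabel \cite{BB17} found for group affine systems.

Mahony, Hamel and Trumpf \cite{MHT20} extended the design methodology to all kinematic systems on homogeneous spaces.
In that generality the cancellation is lost, and a velocity dependent drift remains in the error dynamics.
Van Goor and Mahony \cite{vGM25} later proved that a controllable model has a synchronous lift if and only if its vector fields are induced by a Lie group action.
They must then generate a finite-dimensional Lie algebra, so synchrony appears to be confined to very special systems.

The starting point of \cite{MHT20}, however, is a collection of sensors.
These define a velocity output $g:\tT\M\to\R^p$, and a model $\dot\xi=f(\xi,v)$ is obtained by choosing a left inverse of $g$ on each tangent space.
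When $p>n=\dim\M$ there are infinitely many such models.
Moreover, at a state $\xi$ only the readings $v\in g(\tT_\xi\M)$ can occur, whereas the criterion of \cite{vGM25} concerns one model and every $v\in\R^p$.
That criterion therefore leaves open which sensors admit a synchronous observer.

This paper answers the question for generic polynomial sensors.
Under the assumptions of Theorem~\ref{th:main} below, the contributions are:
\begin{itemize}
\item A checkable condition, generic for $p\geq 2n$, under which the kinematics embed in a system induced by a matrix group. No symmetry of the state space or of the sensors is assumed.
\item A proof that almost every output with $p<2n$ has no synchronous observer of any finite dimension.
\item A proof that, on manifolds in the unit sphere, $n(n+2)$ generic outputs embed the kinematics in direction kinematics under a rotation group.
\item A globally convergent linear filter for $2n+1$ generic outputs and bounded, persistently exciting motions.
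\end{itemize}

Immersion into linear or bilinear form is a classical subject \cite{FK83,KI83,HG88,J03}.
That literature gives conditions or procedures for an individual system; see \cite{O24} for a recent example.
The general transformations of Yi \textit{et al.} \cite{YFO26} are time-varying and are constructed along a given input signal.
The genericity theorems of \cite{A81,GK01} count the sensors needed for observability, which is a different property.
To our knowledge no threshold of the present kind was known.
The existence proofs use Serre's vanishing theorem, and its use on a product variety in \S\ref{sub:rot} follows an idea from the study of syzygies \cite{ELY16}.
The non-existence proof is in the spirit of results showing that generic polynomial vector fields have transcendental invariant manifolds \cite{Jou79,CP06}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:kin} defines the sensors and observers considered.
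Section~\ref{sec:equiv} constructs the symmetry, Section~\ref{sec:obs} proves that the sensor count is sharp, and Section~\ref{sec:design} designs a convergent observer.

\subsection{Main result and design program}

The terms used here are defined in Sections~\ref{sec:notation} and~\ref{sec:kin}.
The vector space of velocity outputs with $p$ components of degree at most $d$ is denoted $\cP_{p,d}$.

\begin{theorem}\label{th:main}
Let $\M$ be an algebraic manifold of dimension $n\geq2$ satisfying Assumption~\ref{ass:M}, and let $d\geq2$.
\begin{itemize}
\item[i)] Let $p\geq2n$. For every $g$ outside a proper algebraic subset of $\cP_{p,d}$ there are a polynomial embedding $\iota:\M\to\R^N\setminus\{0\}$ and a linear map $A:\R^p\to\R^{N\times N}$ such that every motion on $\M$ satisfies
\begin{equation}\label{eq:bilinear}
\frac{\td}{\td t}\iota(\xi)=A(v)\,\iota(\xi),\qquad v=g(\dot\xi).
\end{equation}
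In particular, $g$ has a synchronous observer on all of $\M$, with state in $\GL(N)$.
\item[ii)] Let $p<2n$. For every $g$ outside a countable union of proper algebraic subsets of $\cP_{p,d}$, there is no synchronous observer (Def.~\ref{def:sync}) on any non-empty open subset of $\M$.
\end{itemize}
\end{theorem}

Part i) is proved in Theorem~\ref{th:GL} and part ii) in Theorem~\ref{th:no}.
As an illustration, the three outputs $\xi\times\dot\xi$ on the sphere $\mathrm S^2$ have the familiar synchronous observer on $\SO(3)$.
Almost every small quadratic perturbation of these outputs has no synchronous observer, although it still measures the whole velocity.
Almost every set of four quadratic outputs has one.

Part i) leads to the following program, in which no group has to be guessed.
\begin{enumerate}
\item Check that $g$ is projectively complete (Def.~\ref{def:pc}).
\item Let $\iota$ be a basis of the polynomial functions of degree at most $k$ on $\M$. Equation \eqref{eq:bilinear} is a finite linear system for the entries of $A$. Increase $k$ until it is solvable.
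\item Use the equivariant observer \eqref{eq:observer} or the linear filter \eqref{eq:kalman}.
\end{enumerate}

\section{Notation and Preliminaries}\label{sec:notation}

The group $\GL(N)$ acts transitively on $\R^N\setminus\{0\}$ by the right action $\phi(X,z)=X^\top z$.
The same formula defines a transitive action of $\SO(N)$ on the unit sphere $\mathrm S^{N-1}$ for $N\geq 2$.
Differentiation along a vector field $w$ is written $L_w$ and is applied entrywise to vectors and matrices.

The following assumption is in force throughout.

\begin{assumption}\label{ass:M}
The state space $\M=\MC\cap\R^m$ is non-empty, where $\MC\subset\C^m$ is an irreducible variety of dimension $n\geq 2$ defined by real polynomials.
The closure $\MP$ of $\MC$ in $\C\mathrm P^m$ is smooth and meets the hyperplane at infinity transversally.
\end{assumption}

Thus $\M$ is an $n$-dimensional manifold, and each of its non-empty open subsets is Zariski dense in $\MC$.
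Euclidean spaces and spheres are examples.

The assumption places no topological restriction on a closed connected manifold.
By the Nash--Tognoli theorem \cite[Ch.~14]{BCR98} and resolution of singularities, such a manifold is diffeomorphic to the real locus of a smooth irreducible projective variety.
By Bertini's theorem some positive definite quadric is transverse to this variety, and we may take it to be $x^\top x=0$.
The Veronese map $x\mapsto xx^\top/x^\top x$ then gives a model that satisfies Assumption~\ref{ass:M} and lies in a unit sphere.

We use Serre's vanishing theorem \cite[III.5.2]{H77} in the following form.
\begin{quote}
(S) If $\cF\to\cF'$ is a surjection of coherent sheaves on a projective variety, then for all large $k$ every global section of $\cF'(k)$ is the image of a global section of $\cF(k)$.
\end{quote}
In particular, for large $k$ the sections of $\cO(k)$ on $\MP$ are the homogenisations of polynomials of degree at most $k$.
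The sections of $\cO(k,k)$ on $\MP\times\MP$ then correspond to polynomials of degree at most $k$ in each argument.
We apply (S) only to linear equations with real data, so taking real parts always gives real solutions.

A property is \emph{generic} on a vector space if it holds outside a proper algebraic subset.
A property that is generic on the complexification of a real vector space is generic on the real space.

\begin{lemma}\label{lem:generic}
Let $\cF$ be an algebraic vector bundle of rank $\rho$ on a complex variety $Y$, and let $W$ be a finite-dimensional space of sections that spans every fibre.
If $p\geq\rho+\dim Y$, then a generic $p$-tuple in $W^p$ spans every fibre.
\end{lemma}

\begin{proof}
The tuples that fail to span a given fibre have codimension $p-\rho+1>\dim Y$.
The variety of failing pairs in $Y\times W^p$ therefore has dimension less than $\dim W^p$, and so does the closure of its projection to $W^p$.
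\end{proof}

\section{Kinematic Systems}\label{sec:kin}

\subsection{Polynomial velocity outputs}

Let $\cP_{p,d}$, with $d\geq1$, be the space of $p\times m$ matrices $g(\xi)$ of real polynomials of degree at most $d$.
Such a matrix defines a velocity output in the sense of \cite{MHT20} by $g(\eta):=g(\xi)\eta$ for $\eta\in\tT_\xi\M$.
Its rows $g_1,\dots,g_p$ are polynomial one-forms, one for each scalar sensor.
The output is \emph{complete} if it is injective on each real tangent space.

We need to impose the same requirement at complex points and at infinity.
For a point $[x]\in\MP$, let $\cT_{[x]}$ be the set of $\eta\in\C^m$ such that $(0,\eta)$ is tangent at $x$ to the cone over $\MP$.
The tangent space of that cone has dimension $n+1$.
It is never contained in $\{x_0=0\}$: at finite points it contains $x$, and at infinity this is transversality.
Hence $\cT$ is a rank $n$ subbundle of $\MP\times\C^m$ that restricts to the tangent bundle of $\MC$.
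A polynomial one-form of degree at most $j$, homogenised to degree $j$, is a section of $\cT^*(j)$.
Set $\cE=\cT^*(d)$.

\begin{definition}\label{def:pc}
An output $g\in\cP_{p,d}$ is \emph{projectively complete} if its rows span every fibre of $\cE$.
Equivalently, its homogenisation is injective on every fibre of $\cT$.
\end{definition}

This is an open condition, since $\MP$ is compact, and it can be tested by elimination.

\begin{lemma}\label{lem:span}
The polynomial one-forms of degree at most $d$ span
\begin{itemize}
\item[a)] the fibre $\cE_x$ at every $x\in\MP$,
\item[b)] the space $\cE_x\oplus\cE_{x'}$ at every pair of distinct points of $\MP$,
\item[c)] the space of $1$-jets of sections of $\cE$ at every $x\in\MP$.
\end{itemize}
The rows of a generic $g\in\cP_{p,d}$ have property a) if $p\geq2n$, and all three properties if $p\geq n(n+2)$.
\end{lemma}

\begin{proof}
The constant forms span every fibre of $\cT^*$.
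Homogeneous polynomials of degree $d\geq1$ take arbitrary values at two distinct points and have arbitrary $1$-jets at one point.
Taking products proves the first claim.
For the second, apply Lemma~\ref{lem:generic}.
The pair (rank, dimension of the base) is $(n,n)$ in case a), $(2n,2n)$ in case b), and $(n(n+1),n)$ in case c).
Finally, $n(n+2)\geq4n$ because $n\geq2$.
\end{proof}

\subsection{Synchronous observers}

\begin{definition}\label{def:sync}
A \emph{synchronous observer} for $g$ on an open set $U\subset\M$ consists of a smooth system $\dot X=F(X,v)$ on a non-empty finite-dimensional manifold $\cG$ and a smooth error $e$ from $\cG\times U$ to a manifold.
Each partial map $e(X,\cdot)$ is required to be an immersion, and
\begin{equation}\label{eq:sync}
\tD_Xe\,[F(X,g(\eta))]+\tD_\xi e\,[\eta]=0
\end{equation}
is required for all $X\in\cG$, $\xi\in U$ and $\eta\in\tT_\xi\M$.
\end{definition}

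The definition describes the internal model before any correction is added, so $F$ does not use configuration measurements.
It includes the synchronous lifts \cite{vGM25} of every model compatible with $g$.
It includes time-varying designs, since time can be appended to $X$.
It also covers exactly linear error dynamics $\dot e=B(X,v)e$: append a matrix state $\dot\Phi=B\Phi$ and use the error $\Phi^{-1}e$.

\begin{remark}\label{rem:infinite}
With redundant sensors, synchrony does not force the model to generate a finite-dimensional Lie algebra.
On the plane take $v=(\dot x,\ y\dot x,\ y^2\dot x,\ \dot y-y^3\dot x)$ and the compatible model
\[
\dot{\hat x}=v_1,\qquad \dot{\hat y}=v_4+3\hat yv_3-3\hat y^2v_2+\hat y^3v_1 .
\]
Its Lie algebra is infinite-dimensional.
Nevertheless $\tilde y=y-\hat y$ satisfies $\dot{\tilde y}=\tilde y^3\dot x$, so that $e=(x-\hat x,\ \tilde y/\sqrt{1+2x\tilde y^2})$ is a synchronous error near the origin.
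The lower bound in Section~\ref{sec:obs} therefore needs a different argument from that of \cite{vGM25}.
\end{remark}

\section{Equivariant Embeddings}\label{sec:equiv}

In this section $\iota=\iota_k:\M\to\R^N$ denotes a basis of the polynomial functions of degree at most $k$ on $\M$, where $k\geq1$.
The constant $1$ and the coordinates of $\xi$ are linear combinations of its components.
Hence $\iota$ is an embedding that avoids the origin.

\subsection{General linear symmetry}

For a fixed nonlinear polynomial model, differentiation typically raises the degree of a monomial, and the monomials do not close into a finite linear system.
Projective completeness allows the excess degree to be absorbed by the measured signal.

\begin{theorem}\label{th:GL}
Let $g\in\cP_{p,d}$ be projectively complete, which holds generically if $p\geq2n$.
Then for all large $k$ there is a linear map $A$ satisfying \eqref{eq:bilinear}.
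For the observer and error
\begin{equation}\label{eq:observer}
\dot{\hat X}=\hat XA(v)^\top+\Delta\hat X,\qquad e=\phi(\hat X^{-1},\iota(\xi)),\qquad \hat X\in\GL(N),
\end{equation}
with any correction $\Delta\in\R^{N\times N}$, the error dynamics are $\dot e=-\Delta^\top e$.
In particular, $\Delta=0$ gives a synchronous observer on $\M$.
\end{theorem}

\begin{proof}
The rows of $g$ define a surjection $\cO^p\to\cE$.
By (S), for large $k$ every polynomial one-form of degree at most $k+d$ is equal on $\tT\M$ to $\sum_rQ_rg_r$ with $\deg Q_r\leq k$.
Apply this to the differential of each component of $\iota$, and expand the resulting $Q_r$ in the basis $\iota$.
This gives constant matrices $A_r$ with
\begin{equation}\label{eq:diota}
\td\iota=\sum_{r=1}^p g_r\,A_r\iota .
\end{equation}
Then $A(v)=\sum_rv_rA_r$ satisfies \eqref{eq:bilinear}.
Since $e=\hat X^{-\top}\iota$,
\[
\dot e=-\hat X^{-\top}\big(A(v)\hat X^\top+\hat X^\top\Delta^\top\big)\hat X^{-\top}\iota+\hat X^{-\top}A(v)\iota=-\Delta^\top e. \qedhere
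\]
\end{proof}

Equation \eqref{eq:observer} is the architecture of \cite{MHT20} for the system $\dot z=A(v)z$ on the homogeneous space $\R^N\setminus\{0\}$.
The lift is $\Lambda(z,v)=A(v)^\top$, and the equivariant input extension consists of linear vector fields.
The group acts on this larger space and need not preserve $\iota(\M)$.

\begin{remark}
For $\M=\R^n$ and $p=2n$ one can take $k=\max(1,2nd-n-d)$.
Indeed, the homogenised matrix has a cokernel of finite length over a polynomial ring in $n+1$ variables.
The Buchsbaum--Rim complex \cite[A2.6]{E95} resolves this cokernel.
It has length $n+1$ and its last module is generated in degree $2nd$, so the cokernel vanishes in all degrees $k+d\geq2nd-n$.

For $n=2$ and $d=1$ this gives $k=1$, and the affine group acts on the state space itself.
For example, $v=(y\dot x,\ \dot x+y\dot y,\ x\dot x+\dot y,\ x\dot y)$ has the model
\[
\dot x=v_2+xv_1-yv_3,\qquad \dot y=v_3-xv_2+yv_4 .
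\]
\end{remark}

\begin{remark}
The proof also applies to constrained kinematics and to drift.
Let $\dot\xi=\sum_{j=1}^lf_j(\xi)u_j$ with polynomial fields of degree at most $d+1$, where one input may be identically $1$.
Suppose that $v=g(\xi)u$ is measured, with $g$ a $p\times l$ matrix of degree at most $d$.
For generic $g$ and $p\geq n+l$, Lemma~\ref{lem:generic} gives a surjection $\cO^p\to\cO(d)^l$.
Applying (S) to $(L_{f_1}\iota,\dots,L_{f_l}\iota)$ gives $\frac{\td}{\td t}\iota=A(v)\iota$.
No lower bound is claimed in this setting.
\end{remark}

\subsection{Rotational symmetry}\label{sub:rot}

A state in $\GL(N)$ can become badly conditioned, and a constant value of $e$ then says little about the distance between estimate and state.
With more sensors the group can be made compact.

\begin{theorem}\label{th:SO}
Suppose that $\M$ lies in the unit sphere of $\R^m$.
Let the rows of $g$ have properties a)--c) of Lemma~\ref{lem:span}, which holds generically if $p\geq n(n+2)$.
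Then for all large $k$ the basis $\iota$ and the map $A$ in \eqref{eq:bilinear} can be chosen so that $|\iota|=1$ and every $A(v)$ is skew-symmetric.
\end{theorem}

\begin{proof}
Let $K(\xi,\xi')=2^{-k}(1+\xi^\top\xi')^k$.
By the multinomial theorem $K(\xi,\xi')=\nu(\xi)^\top\nu(\xi')$, where $\nu$ lists all monomials of degree at most $k$ with positive weights.
Let $\iota$ be the coordinate vector of $\nu$ in an orthonormal basis of the span of $\nu(\M)$.
Then $\iota$ is a basis of the required space, $K(\xi,\xi')=\iota(\xi')^\top\iota(\xi)$, and $|\iota|=1$.

Let $\pi_1,\pi_2$ be the projections of $\MP\times\MP$.
Let $\cF\subset\pi_1^*\cE\oplus\pi_2^*\cE$ be the subsheaf of pairs whose two entries agree on the diagonal.
We claim that the sections $(\pi_1^*g_r,\pi_2^*g_r)$ generate $\cF$.
Off the diagonal this is property b).
Near a point $(x,x)$, trivialise $\cE$.
The map $(\alpha,\beta)\mapsto(\alpha,\beta-\alpha)$ identifies $\cF$ with $\cO^{\oplus n}\oplus\cI^{\oplus n}$, where $\cI$ is the ideal of the diagonal.
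Modulo the maximal ideal of $(x,x)$, the $r$th section becomes the value and the first derivative of $g_r$ at $x$.
The claim follows from property c) and Nakayama's lemma.

After homogenisation, $(\td_\xi K,-\td_{\xi'}K)$ is a section of $(\pi_1^*\cE\oplus\pi_2^*\cE)(k,k)$.
Both entries vanish on the diagonal, because $\xi^\top\td\xi=0$ on $\MC$ and $\MC$ is dense in $\MP$.
It is therefore a section of $\cF(k,k)$.
By (S), for large $k$ there are real polynomials $a_r$, of degree at most $k$ in each argument, with
\[
\sum_ra_r(\xi,\xi')\,g_r(\xi)=\td_\xi K,\qquad \sum_ra_r(\xi,\xi')\,g_r(\xi')=-\td_{\xi'}K .
\]
Exchanging the arguments in the second equation shows that $-a_r(\xi',\xi)$ also solves the first.
By averaging, we may assume that the first equation holds with each $a_r$ antisymmetric.
Then $a_r(\xi,\xi')=\iota(\xi')^\top A_r\iota(\xi)$ for a skew-symmetric matrix $A_r$.
Since the vectors $\iota(\xi')$ span $\R^N$, the first equation is \eqref{eq:diota}.
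\end{proof}

The kinematics are now part of the direction kinematics on $\mathrm S^{N-1}$, and the observer \eqref{eq:observer} can be posed on $\SO(N)$.
Dead reckoning by $\dot{\hat z}=A(v)\hat z$ keeps the distance $|\hat z-\iota(\xi)|$ exactly constant along every motion.
This applies, for example, to surfaces of any genus.

\section{An Obstruction to Synchrony}\label{sec:obs}

With fewer than $2n$ sensors, a typical output fails to measure some velocity at some complex state.
We show that this blind direction spreads along a transcendental hypersurface.
A synchronous observer gives rise to rational functions whose differentials must annihilate all the resulting directions, and this leads to a contradiction.

\subsection{Characteristic germs}

\begin{definition}\label{def:germ}
A \emph{characteristic germ} of $g$ consists of complex formal power series in $n-1$ variables $x$: a point $\xi(x)\in\MC$, a tangent vector $\delta(x)\in\tT_{\xi(x)}\MC$, and a vector field $w=\sum_iw_i(x)\partial_{x_i}$ with $w(0)=0$.
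They are required to satisfy the following conditions.
\begin{itemize}
\item[i)] One has
\begin{equation}\label{eq:char}
\big(\tD g(\xi)[\delta]\big)L_w\xi+g(\xi)L_w\delta=g(\xi)\delta .
\end{equation}
\item[ii)] If $w_{\rm lin}$ is the linear part of $w$, then $L_{w_{\rm lin}}-1$ is injective on polynomials.
\item[iii)] Every polynomial one-form $\beta$ with $\beta(\xi)\delta=0$ vanishes on $\tT\MC$.
\end{itemize}
\end{definition}

Let $\xi_\tau(x)$ be any formal deformation of $\xi(x)$ in $\MC$ with $\partial_\tau\xi_\tau=\delta$ at $\tau=0$.
The left side of \eqref{eq:char} is the derivative of $g(\xi_\tau)L_w\xi_\tau$ at $\tau=0$.
Hence \eqref{eq:char} has the same form in all local coordinates on $\MC$.
Its constant term says that $g$ annihilates $\delta(0)$.

\begin{proposition}\label{prop:obstruction}
Suppose that $g$ has a characteristic germ, and that the two-forms $\td g_r$ and $g_r\wedge g_s$, $r<s$, are linearly independent over $\C$ on $\MC$.
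Then $g$ has no synchronous observer on any non-empty open set $U\subset\M$.
\end{proposition}

\begin{proof}
Suppose that one exists.
After shrinking $\cG$ and $U$, we may assume that $\cG$ is open in $\R^\ell$ and that $e$ takes values in a Euclidean space.
Set $F_r=\partial_{v_r}F(\cdot,0)$.
Differentiating \eqref{eq:sync} in $\eta$ at $\eta=0$ gives
\begin{equation}\label{eq:linsync}
\tD_\xi e\,[\eta]+\sum_rg_r(\eta)\,L_{F_r}e=0 .
\end{equation}

\emph{Step 1: a module of relations.}
Let $\cA=C^\infty(\cG,\C)\otimes\C[\MC]$ be the algebraic tensor product.
Regard elements of $\cA^\ell$ as vector fields on $\cG$ that depend polynomially on $\xi$, and define the $\cA$-module
\[
\cR=\{Y\in\cA^\ell \mid L_Ye=0\text{ on }\cG\times U\}.
\]
Polynomial vector fields $\zeta$ tangent to $\MC$ span every tangent space, since $\MC$ is smooth and affine.
For each of them put $D_\zeta=\zeta+\sum_rg_r(\zeta)F_r$.
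This is a derivation of $\cA$.
It is also a complex vector field on $\cG\times U$, and it annihilates $e$ by \eqref{eq:linsync}.
Consequently, for $Y\in\cR$,
\begin{equation}\label{eq:inv}
[D_\zeta,Y]=L_{D_\zeta}Y-J_\zeta Y\in\cR,\qquad J_\zeta:=\sum_rg_r(\zeta)\,\tD F_r .
\end{equation}
For the same reason, $\cR$ contains the curvature terms
\begin{equation}\label{eq:curv}
[D_\zeta,D_{\zeta'}]-D_{[\zeta,\zeta']}=\sum_r\td g_r(\zeta,\zeta')F_r+\sum_{r<s}(g_r\wedge g_s)(\zeta,\zeta')[F_r,F_s].
\end{equation}
Let $R(X,\xi)\subset\C^\ell$ be the space of values of $\cR$ at $(X,\xi)\in\cG\times\MC$, and let $\rho$ be its largest dimension.

\emph{Step 2: the rank at the centre of the germ.}
Let $\xi^*=\xi(0)$.
We claim that $\dim R(X_0,\xi^*)=\rho$ for some $X_0\in\cG$.
This is clear if $\rho=0$.
Otherwise let $\cI\neq0$ be the ideal of $\cA$ generated by the $\rho\times\rho$ minors of matrices with columns in $\cR$.
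Differentiating $Y_1\wedge\dots\wedge Y_\rho$ and using \eqref{eq:inv} shows that every $D_\zeta$ preserves $\cI$.

Suppose that all $\varphi\in\cI$ vanish to order at least $j\geq1$ along $\cG\times\{\xi^*\}$.
Then so does
\[
L_\zeta\varphi=L_{D_\zeta}\varphi-\sum_rg_r(\zeta)L_{F_r}\varphi
\]
for every $\zeta$, and hence $\varphi$ vanishes to order at least $j+1$.
If the claim failed, this induction would start at $j=1$ and give $\cI=0$, since $\MC$ is irreducible.
The claim follows.

\emph{Step 3: independence of $\xi$.}
We show that $R(X_0,\xi)$ is a fixed subspace $R_0$ on a non-empty Zariski open subset of $\MC$.
This follows from Step 2 if $\rho=0$ or $\rho=\ell$.
Otherwise choose a minor $\mu$ with $\mu(X_0,\xi^*)\neq0$.
After reordering coordinates, $R$ is the column space of $\binom{I}{H}$ wherever $\mu\neq0$, for a matrix $H$ with entries in $\cA[1/\mu]$.
Writing $J_\zeta$ in blocks, \eqref{eq:inv} gives
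\[
L_{D_\zeta}H=J_{21}+J_{22}H-HJ_{11}-HJ_{12}H .
\]
Therefore
\begin{equation}\label{eq:riccati}
\td_\xi H=\sum_rg_r\,N_r(H),
\end{equation}
where $N_r(H)$ is $-L_{F_r}H$ plus a quadratic polynomial in $H$ whose coefficients depend only on $X$.

Put $u=\td_\xi H(X,\xi(x))[\delta(x)]$.
This is a formal series in $x$ whose coefficients are smooth functions of $X$ near $X_0$.
Evaluate \eqref{eq:riccati} at $\xi_\tau$ on the vector $L_w\xi_\tau$, and differentiate at $\tau=0$.
Using \eqref{eq:char} and then \eqref{eq:riccati} again gives
\begin{align*}
L_wu&=\sum_rg_r(\delta)N_r(H)+\sum_rg_r(L_w\xi)\,N_r'(H)[u]\\
&=u+\sum_rg_r(L_w\xi)\,N_r'(H)[u].
\end{align*}
The linearisation $N_r'(H)$ contains no derivatives in $x$, and $g_r(L_w\xi)$ vanishes at $x=0$.
If $u$ were non-zero, its homogeneous term of lowest degree would thus be annihilated by $L_{w_{\rm lin}}-1$.
By condition ii), $u=0$.

The entries of $\mu^2\td_\xi H$ at $X_0$ are polynomial one-forms that annihilate $\delta$.
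They vanish by condition iii).
Hence the rational matrix $H(X_0,\cdot)$ is constant, as required.

\emph{Step 4: conclusion.}
Let $\lambda$ be a linear functional that vanishes on $R_0$.
Applying it to \eqref{eq:curv} at $X_0$ gives
\[
\sum_r\lambda(F_r)\,\td g_r+\sum_{r<s}\lambda([F_r,F_s])\,g_r\wedge g_s=0 .
\]
By independence, $\lambda(F_r(X_0))=0$.
Thus $F_r(X_0)\in R_0$ for every $r$.
Since $U$ is Zariski dense, it contains a point $\xi$ with $R(X_0,\xi)=R_0$.
At $(X_0,\xi)$ one has $L_{F_r}e=0$ for all $r$, so $\tD_\xi e=0$ by \eqref{eq:linsync}.
This contradicts the immersion requirement.
\end{proof}

\subsection{Very general outputs}

Let $\K\subset\R$ be the field generated by the coefficients of a finite set of equations for $\MC$.
An output is \emph{very general} if its coefficients are algebraically independent over $\K$.
Since $\K$ is countable, the remaining outputs lie in a countable union of proper algebraic subsets of $\cP_{p,d}$.

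\begin{lemma}\label{lem:germ}
If $d\geq2$ and $p=2n-1$, then every very general $g\in\cP_{p,d}$ has a characteristic germ.
\end{lemma}

\begin{proof}
We allow complex coefficients until the last step.
Choose affine functions $x_1,\dots,x_{n-1},y$ on $\C^m$ that form local coordinates on $\MC$, centred at some point.
Let $c=1-\sqrt2$.
Consider the outputs $g^\epsilon$, of degree two, with rows
\begin{align*}
g^\epsilon_i&=\td x_i+\epsilon x_i\,\td y,\\
g^\epsilon_n&=y\,\td y+\tfrac12cy^2\,\td x_1+\epsilon x_1\,\td y,\\
g^\epsilon_{n+i}&=x_i\,\td y-(1-x_i)y\,\td x_i,\qquad 1\leq i<n .
\end{align*}
We seek germs of the form $\xi=(x,b(x))$ and $\delta=(a(x),1)$.
For $g^\epsilon$, equation \eqref{eq:char} reads
\begin{align}
L_wa_i-a_i+\epsilon(a_iL_wb-x_i)&=0,\label{eq:e1}\\
L_wb-b+cbw_1+\tfrac12cb^2(L_wa_1-a_1)+\epsilon(a_1L_wb-x_1)&=0,\label{eq:e2}\\
a_iL_wb+(a_ib-1+x_i)w_i-(1-x_i)b(L_wa_i-a_i)-x_i&=0.\label{eq:e3}
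\end{align}
For $\epsilon=0$ a solution is $a=0$, $b=0$, $w=w^0$, where $w_i^0=-x_i/(1-x_i)$.

\emph{Step 1: continuation to nearby outputs.}
For $g$ near $g^0$, we expand about an unknown centre $x^*$ and require $w(x^*)=0$.
The constant term of \eqref{eq:char} is the system $g(x^*,b(x^*))\,(a(x^*),1)^\top=0$, with $2n-1$ equations and as many unknowns.
For $g^0$ its linearisation at zero is $(a,b,x^*)\mapsto(a,b,x^*)$.
The implicit function theorem gives a solution that is holomorphic in $g$.

Since $w(x^*)=0$, the part of \eqref{eq:char} of degree $j\geq1$ involves only the homogeneous parts of $a,b,w$ of degree at most $j$.
At the solution for $g^0$, its derivative with respect to the parts of degree $j$ is, by \eqref{eq:e1}--\eqref{eq:e3},
\[
(a^{(j)},b^{(j)},w^{(j)})\mapsto\big(-(j+1)a^{(j)},\,-(j+1)b^{(j)},\,-w^{(j)}\big).
\]
This map is invertible.
For $j=1$ the implicit function theorem again gives a holomorphic solution, on a ball $B$ about $g^0$.
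For $j\geq2$ the equations are affine in the parts of degree $j$ and can be solved successively by Cramer's rule.
We obtain a formal solution whose coefficients are all meromorphic on $B$ and holomorphic at $g^0$.
Shrink $B$ so that the eigenvalues of $w_{\rm lin}$, which equal $-1$ at $g^0$, have negative real parts.
Conditions i) and ii) then hold outside a countable union of proper analytic subsets of $B$.

\emph{Step 2: transcendence.}
Along the family $g^\epsilon$ one has $x^*=0$ and, coefficient by coefficient,
\[
a=\epsilon\hat a+O(\epsilon^2),\qquad b=\epsilon\hat b+O(\epsilon^2).
\]
Differentiating \eqref{eq:e1} and \eqref{eq:e2} at $\epsilon=0$ gives
\[
L_{w^0}\hat a_i-\hat a_i=x_i,\qquad L_{w^0}\hat b-\hat b+cw_1^0\hat b=x_1 .
\]
Inspection of lowest order terms shows that these equations have at most one formal solution.
Direct substitution shows that the solution is $\hat a_i=u_1(x_i)$ and $\hat b=u_{\sqrt2}(x_1)$, where $u_\lambda$ is the power series satisfying $(su_\lambda)'-\lambda su_\lambda=s^2-s$.
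Explicitly,
\[
su_\lambda(s)=\int_0^s\exp(\lambda(s-t))\,(t^2-t)\,\td t=\frac{2-\lambda}{\lambda^3}\exp(\lambda s)+\text{a polynomial in }s .
\]
The functions $\exp(x_1),\dots,\exp(x_{n-1}),\exp(\sqrt2x_1)$ are algebraically independent over $\C(x)$, because distinct monomials in them are exponentials of distinct linear forms.
Hence the $2n-1$ series $(x,\hat a,\hat b)$ are algebraically independent over $\C$.

Fix a finite set of monomials in $2n-1$ variables.
When they are evaluated on $(x,\hat a,\hat b)$, some square matrix of their Taylor coefficients, with one column for each monomial, has non-zero determinant.
The corresponding determinant for $(x,a,b)$ is meromorphic on $B$ and holomorphic at $g^0$.
Along $g^\epsilon$ it is a power of $\epsilon$ times a function that is non-zero at $\epsilon=0$, so it is not identically zero.
It follows that $(x,a,b)$ are algebraically independent for all $g$ outside a countable union of proper analytic subsets of $B$.

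This implies condition iii).
Indeed, independence of $(x,b)$ shows that substitution of $\xi(x)$ is injective on $\C[\MC]$, and its image is algebraic over $\C(x,b)$.
Write $\beta=\sum_i\beta_i\td x_i+\beta_n\td y$ with coefficients that are rational on $\MC$.
The $a_i$ are algebraically independent over $\C(x,b)$, so the relation $\sum_i\beta_ia_i+\beta_n=0$ forces every coefficient to vanish.

\emph{Step 3: transfer to real outputs.}
The sets excluded above have measure zero.
Hence $B$ contains an output $g'$ that has a characteristic germ and whose coefficients are algebraically independent over $\K$.
Let $g$ be any very general output.
The isomorphism $\K(g')\to\K(g)$ that matches their coefficients extends to a field automorphism of $\C$, since $\C$ has the same transcendence degree over both fields.
This automorphism fixes the equations of $\MC$.
Applied to the coefficients of the germ, written in the ambient coordinates, it preserves conditions i)--iii) and gives a characteristic germ of $g$.
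\end{proof}

\begin{lemma}\label{lem:forms}
If $d\geq2$ and $p=2n-1$, then for very general $g$ the two-forms $\td g_r$ and $g_r\wedge g_s$, $r<s$, are linearly independent over $\C$ on $\MC$.
\end{lemma}

\begin{proof}
Independence is a Zariski open condition defined over $\K$, so one complex example suffices.
By pulling back along a dominant linear projection, it suffices to find an example of degree at most two on $\C^n$.
Consider two open conditions: that the $\td g_r$ are independent, and that the pairwise wedge products of the quadratic parts of the $g_r$ are independent.
Together they imply the claim, by comparison of degrees.
It remains to show that each can be satisfied.

The forms $\td x_j\wedge\td x_i$ for $j<i$ and $x_j\td x_j\wedge\td x_i$ for $j\neq i$ are independent differentials of one-forms of degree at most two.
There are $3n(n-1)/2\geq2n-1$ of them, which settles the first condition.

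For the second, let the $g_r$ be the $2n-1$ coefficients of the polynomial $q(s)\theta(s)$, where
\[
q(s)=\sum_{j=1}^nx_j^2s^{j-1},\qquad\theta(s)=\sum_{i=1}^ns^{i-1}\td x_i .
\]
Their wedge products are the coefficients of $q(s)q(t)\,\theta(s)\wedge\theta(t)$.
Let $W_j$ be the space of polynomials of total degree at most $j$ in $s+t$ and $st$.
These are exactly the symmetric polynomials of degree at most $j$ in each of $s$ and $t$.
As the point $x$ varies, $q(s)q(t)$ spans $W_{n-1}$.
As a pair of tangent vectors varies, $\theta(s)\wedge\theta(t)$ spans $(s-t)W_{n-2}$.
The products therefore span $(s-t)W_{2n-3}$, the space of all antisymmetric polynomials of degree at most $2n-2$ in each variable.
Hence the wedge products are independent.
\end{proof}

\begin{theorem}\label{th:no}
If $d\geq2$ and $p<2n$, then a very general $g\in\cP_{p,d}$ has no synchronous observer on any non-empty open subset of $\M$.
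\end{theorem}

\begin{proof}
For $p=2n-1$, combine Proposition~\ref{prop:obstruction} with Lemmas~\ref{lem:germ} and~\ref{lem:forms}.
For smaller $p$, append rows to obtain a very general output with $2n-1$ components.
A synchronous observer for $g$ would also serve for the larger output, by ignoring the extra readings.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Observer design}\label{sec:design}

An embedding in a larger linear system could introduce states that no measurement detects.
We show that with $2n+1$ generic sensors this does not happen, even when no configuration measurement is available.

Let $g$ be projectively complete.
A \emph{relation} is a tuple $(Q_1,\dots,Q_p)$ of polynomial functions of degree at most $k$ with $\sum_rQ_rg_r=0$ on $\tT\M$.
Each relation gives a constraint $\sum_rv_rQ_r(\xi)=0$ that is linear in $\iota(\xi)$.
Form a matrix $C(v)$ whose first row expresses the constant $1$ in the basis $\iota$, and whose other rows are the constraints from a basis of relations.
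Along every motion,
\begin{equation}\label{eq:output}
C(v)\iota(\xi)=c_0:=(1,0,\dots,0)^\top .
\end{equation}
Define a polynomial function on $\tT\M$ by $\chi(\eta)=\det\big(C(g(\eta))^\top C(g(\eta))\big)$.

\begin{lemma}\label{lem:chi}
If $p\geq2n+1$, then for generic $g\in\cP_{p,d}$ and all large $k$ the function $\chi$ is positive on a dense open subset of $\tT\M$.
\end{lemma}

\begin{proof}
Fix a non-zero $\eta^\circ\in\tT_{\xi^\circ}\M$, extend it to a local section $\eta$ of $\cT$, and put $v^\circ=g(\eta^\circ)$.
By Lemmas~\ref{lem:generic} and~\ref{lem:span}, a generic $g$ has two further properties.
First, $v^\circ\notin g(\cT_x)$ for every $x\in\MP\setminus\{\xi^\circ\}$; here one uses the rank $n+1$ bundle $\cE\oplus\cO$ with sections $(\beta,\beta(\eta^\circ))$.
Second, the $p\times2n$ matrix formed by $g|_{\cT_{\xi^\circ}}$ and the derivative of $g(\eta)$ at $\xi^\circ$ is injective.

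Let $\cS$ be the kernel of $\cO^p\to\cE$.
Its fibre at $x$ is the annihilator of $g(\cT_x)$.
Pairing with $v^\circ$ maps $\cS$ into the ideal sheaf of $\xi^\circ$.
Away from $\xi^\circ$ this map is surjective by the first property.
For a local section $\sigma$ of $\cS$, differentiating $\sigma\cdot g(\eta)=0$ gives
\[
\td(\sigma\cdot v^\circ)=-\sigma\cdot\td(g(\eta))\quad\text{at }\xi^\circ .
\]
By the second property these differentials span the cotangent space, so the map is surjective at $\xi^\circ$ as well.

By (S), for large $k$ every polynomial function of degree at most $k$ that vanishes at $\xi^\circ$ equals $\sum_rv_r^\circ Q_r$ for some relation $Q$.
Together with the first row, this shows that $C(v^\circ)$ has rank $N$.
Thus $\chi(\eta^\circ)>0$, and the result follows because $\tT\MC$ is smooth and irreducible.
\end{proof}

The standard Kalman-like observer for state-affine systems \cite{HM90} can now be applied.

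\begin{theorem}\label{th:kalman}
Let $p\geq2n+1$, let $g\in\cP_{p,d}$ be generic, and let $k$ be large.
Consider a $C^1$ motion with $\xi$ and $\dot\xi$ bounded.
Suppose that there are $T,\kappa>0$ with $\int_t^{t+T}\chi(\dot\xi)\,\td s\geq\kappa$ for all $t\geq0$.
For any $\gamma>0$, any $\hat z(0)\in\R^N$ and any positive definite $S(0)$, the filter
\begin{equation}\label{eq:kalman}
\begin{aligned}
\dot{\hat z}&=A(v)\hat z+S^{-1}C(v)^\top\big(c_0-C(v)\hat z\big),\\
\dot S&=-\gamma S-A(v)^\top S-SA(v)+C(v)^\top C(v)
\end{aligned}
\end{equation}
satisfies $|\hat z(t)-\iota(\xi(t))|=O(\exp(-\gamma t/2))$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the transition matrix of $A(v)$. Then
\[
S(t)=\exp(-\gamma t)\Phi(0,t)^\top S(0)\Phi(0,t)+\int_0^t\exp(-\gamma(t-s))\,\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,\td s
\]
is positive definite.
The reading $v$ is bounded.
Hence the singular values of $\Phi(s,t)$ are bounded below for $|t-s|\leq T$, and $C^\top C$ is bounded below by a positive multiple of $\chi I$.
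It follows that $S(t)$ is uniformly positive definite for $t\geq T$.
By \eqref{eq:bilinear} and \eqref{eq:output}, the error $\tilde z=\hat z-\iota(\xi)$ satisfies $\dot{\tilde z}=(A-S^{-1}C^\top C)\tilde z$ exactly.
The function $V=\tilde z^\top S\tilde z$ then satisfies $\dot V=-\gamma V-|C\tilde z|^2$, which proves the claim.
\end{proof}

Since $\xi$ is a linear function of $\iota(\xi)$, the same function of $\hat z$ is an estimate in $\R^m$ that converges at the same rate.
The excitation condition holds, for example, along every periodic motion that is not confined to the zero set of $\chi$.
At instants where $\chi>0$ a single reading already determines the state, but that inversion degenerates on the zero set, which includes rest.
The filter passes through such instants without switching or linearisation.

\section{Conclusion}

For almost every polynomial velocity output with degree bound $d\geq2$, on a state space satisfying Assumption~\ref{ass:M}, the number of sensors decides whether a synchronous observer exists.
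With at least $2n$ sensors there is one on a matrix Lie group, and it can be computed by linear algebra.
With fewer there is none among all smooth finite-dimensional systems driven by those sensors.
In this generic sense the equivariant architecture of \cite{MHT20}, applied after an embedding, achieves synchrony whenever any architecture can, and the original state space need not be homogeneous.

The dimension $N$ can be large, and no attempt has been made to minimise it.
The count $n(n+2)$ for a rotation group is sufficient and is not claimed to be sharp.
The lower bound does not cover $d=1$, or internal models that also use configuration measurements.

\end{document}
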